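# Darboux Points of Type 2 and the Harmonic Oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear–quadratic problem, the first conjugate point is a Darboux point of Type 2: beyond it, no optimal trajectory exists. Two converses are proved for fixed-time, fixed-endpoint problems with Lagrangian $\frac12|\dot x|^2-V$ on $\mathbb R^n$. First, let $V$ be any smooth, time-independent potential for which Darboux points exist and are all of Type 2. Then either $V$ splits off a harmonic oscillator, or there is a nonempty open set of extremals whose Darboux points are neither conjugate points nor points of nonuniqueness. Second, let $n=1$, let $V$ depend on time, and assume that $V_{xx}$ is bounded below and that extremals exist for all time. Then every first conjugate point is a Darboux point if and only if the problem is linear–quadratic between any two consecutive conjugate points.

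**Key Words.** Calculus of variations, global optimality, Darboux point, conjugate point, linear–quadratic problems, rigidity.

## List of Symbols

$I$: cost functional
$Q$: second variation
$t_D$: Darboux point
$T^*$: critical duration
$V$: potential
$w,\mu$: end positions and signed end velocities of an extremal
$\Lambda$: set of the pairs $(w,\mu)$

## 1. Introduction

Méreau and Powers (Ref. 1) named the point at which an extremal loses global optimality the Darboux point. It is of Type 1 if an optimal trajectory still exists just beyond it, and of Type 2 if none does. Under assumptions of normality and compactness, they showed that a Type-1 point is either conjugate or the origin of a second optimal trajectory. In their Comment 4.1, they observed that a Type-2 point may have neither property, while in linear–quadratic problems it has both. This paper asks the converse question: which problems behave in this respect like linear–quadratic ones?

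The problem considered is to minimize

$$I=\int_{t_0}^{t_f}\left[\tfrac12|u|^2-V(t,x)\right]dt,\qquad \dot x=u\in\mathbb R^n,\tag{1}$$

with $t_0$, $t_f$, $x(t_0)$, $x(t_f)$ prescribed and $V$ of class $C^\infty$ on $\mathbb R\times\mathbb R^n$. For $V=V(x)$, we show that if Darboux points exist and are all conjugate and of Type 2, then $V$ splits off a harmonic oscillator. No growth condition is imposed, and extremals may escape to infinity in finite time. For $n=1$, we also treat time-varying potentials, assuming that $V_{xx}$ is bounded below and that extremals do not escape.

Conjugate times of linear–quadratic problems are studied in Ref. 2. The closest converses known to us are Riemannian. They are the theorems of Green and of Berger, Kazdan, Weinstein, and Yang on manifolds whose geodesics refocus (Refs. 3–4), and the proof of the Blaschke conjecture announced in Ref. 5. These concern geodesics of closed manifolds and do not apply to (1). For Newton's equation, Bialy and Polterovich (Refs. 6–7) proved rigidity theorems for periodic potentials in the absence of conjugate points. It is also classical that an even isochronous potential on the line is harmonic (Ref. 8). In the present paper, no periodicity or symmetry is assumed, and the multiplicity of the conjugate points may vary.

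The two types are characterized by a single number in Section 2, and the splitting theorem is proved in Section 3. Section 4 treats potentials with Hessian bounded below, and Section 5 contains the conclusions. The following example shows the two kinds of behavior to be separated.

**Example 1.1.** In both cases below, $V_{xx}\leqslant1$. Thus, $I$ is convex when $t_f-t_0\leqslant\pi$, by Wirtinger's inequality. For longer durations, $I$ is unbounded below, as is seen by adding large multiples of a half sine wave to the first coordinate. Every extremal therefore has a Type-2 Darboux point at $t_f-\pi$.

(i) Let $V=\frac12x_1^2+\cos x_2$. Multiples of $\sin(t_f-t)$ can be added to $x_1$, so each Darboux point is conjugate and the optimal trajectory from it is not unique. The problem is not linear–quadratic, but one of its factors is.

(ii) Let $n=1$ and $V=\frac12x^2-\sqrt{1+x^2}$. Since $V_{xx}<1$, no Darboux point is conjugate, and the optimal trajectory from it is unique.

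## 2. The Critical Duration

Trajectories are absolutely continuous with square-integrable derivative. A trajectory is *optimal* on an interval if it minimizes $I$ globally between its own endpoints. It is then an *extremal*, that is, a solution of $\ddot x=-V_x$.

Along an extremal, put $A(t)=V_{xx}(t,x(t))$. A *Jacobi field* is a solution of $\ddot J+AJ=0$, and two times are *conjugate* if a nonzero Jacobi field vanishes at both. The *first conjugate point* is the latest time before $t_f$ which is conjugate to $t_f$. The second variation is

$$Q(\eta,\zeta)=\int(\dot\eta\cdot\dot\zeta-A\eta\cdot\zeta)\,dt .$$

By Jacobi's theory, $Q$ is nonnegative on variations vanishing at $a$ and $b$ if and only if $[a,b]$ contains no conjugate pair, except possibly its two ends. This holds on every optimal arc.

Subarcs of an optimal arc are optimal. Conversely, an extremal on $[a,b]$ which is optimal on each compact subinterval of $(a,b)$ is optimal, because compactly supported variations are dense.

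**Definition 2.1** (after Ref. 1). A time $t_D<t_f$ is a *Darboux point* on an extremal $x$ if $x$ is optimal on $[t_D,t_f]$ and on no interval $[s,t_f]$ with $s<t_D$. It is of *Type 1* if the problem starting from $x(t_D-\epsilon)$ at time $t_D-\epsilon$ has a solution for all small $\epsilon>0$. It is of *Type 2* if, for all small $\epsilon>0$, that problem has no solution. It is *proper* if $x$ is the only optimal trajectory on $[t_D,t_f]$ with its endpoints.

Until the end of Section 3, $V=V(x)$. Let $T^*\in[0,\infty]$ be the supremum of the durations $\tau$ for which $I$ is bounded below for at least one pair of endpoints; put $T^*=0$ if there is none.

**Lemma 2.1.** Let $\tau$ be such a duration. For each ball in $\mathbb R^n$, there is a constant $M$ such that every trajectory $\gamma$ of duration $s<\tau$ with endpoints in the ball satisfies

$$I[\gamma]\geqslant\frac{\tau-s}{3\tau}\,K-\frac{Ms}{\tau-s},\qquad K=\tfrac12\int|\dot\gamma|^2dt.\tag{2}$$

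**Proof.** Put $\delta=(\tau-s)/3$ and $\theta=(s+\delta)/s$. Slowing $\gamma$ uniformly to duration $s+\delta$ changes its cost to $K/\theta-\theta(K-I[\gamma])$. Join its ends to the given pair of endpoints by straight segments of duration $\delta$, each of which costs $O(1/\delta)$. The total duration is $\tau$, so

$$K/\theta-\theta(K-I[\gamma])\geqslant-M_1/\delta$$

for a constant $M_1$. Divide by $\theta$, and use $1-\theta^{-2}\geqslant\delta/\tau$ and $1/\theta\leqslant3s/\tau$. □

**Theorem 2.1.** Let $V=V(x)$. Every Darboux point satisfies $t_f-t_D\leqslant T^*$. It is of Type 1 if the inequality is strict, and of Type 2 otherwise. If Darboux points exist and are all of Type 2, then $0<T^*<\infty$, every extremal of duration $T^*$ is optimal, and its initial time is a Darboux point.

**Proof.** For durations below $T^*$, (2) makes $I$ coercive, and the direct method gives a minimizer for all endpoints. For durations above $T^*$, the infimum is always $-\infty$. This proves the classification.

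When $T^*>0$, short terminal arcs of any extremal $x$ are optimal. Indeed, let $\gamma$ be optimal on $[t_f-s,t_f]$ with the same endpoints as $x$. Then $I[\gamma]\leqslant I[x]=O(s)$, so $K=O(s)$ by (2), and $\gamma$ stays in a fixed ball. The difference $\eta=\gamma-x$ vanishes at both ends and satisfies $|\ddot\eta|\leqslant L|\eta|$, with $L$ independent of $s$. This forces $\eta=0$ when $Ls^2<\pi^2$.

Consequently, a nonoptimal extremal of duration $T^*$ has a Darboux point in its interior, and this point is of Type 1. The last assertion follows. □

## 3. Problems with Only Type-2 Darboux Points

The main result is the following alternative.

**Theorem 3.1.** Let $V=V(x)$ be smooth on $\mathbb R^n$. Suppose that Darboux points exist and are all of Type 2, and put $\omega=\pi/T^*$. Then exactly one of the following holds.

(i) After a Euclidean change of coordinates, $x=(\xi,y)\in\mathbb R^k\times\mathbb R^{n-k}$ with $1\leqslant k\leqslant n$, and

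$$V(\xi,y)=\tfrac12\omega^2|\xi|^2+W(y).\tag{3}$$

Every Darboux point is then conjugate and nonproper.

(ii) For a nonempty open set of terminal data $(x(t_f),\dot x(t_f))$, the extremal has a Darboux point which is proper and not conjugate.

The essential step is to derive (3), with $\omega=\pi/T$, from the following assumption. It is in force in Lemmas 3.1–3.5.

**Assumption 3.1.** There is an extremal on $[0,T]$. Every extremal on $[0,T]$ is optimal, and $0$ and $T$ are conjugate on it.

To each extremal on $[0,T]$, associate

$$w=(x(0),x(T)),\qquad \mu=(-\dot x(0),\dot x(T)).$$

The set $\Lambda$ of all pairs $(w,\mu)$ is a graph over an open set of initial data, and so is a submanifold of $\mathbb R^{4n}$ of dimension $2n$. The first variation formula gives $dI=\mu\cdot dw$ on $\Lambda$, so $\Lambda$ is Lagrangian. Hence, writing $\rho(w,\mu)=w$ for the projection of $\Lambda$,

$$(0,N)\ \text{is tangent to}\ \Lambda\iff N\perp\operatorname{im}d\rho.\tag{4}$$

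Conjugacy of $0$ and $T$ means that $d\rho$ is singular.

We shall repeatedly use the following fact, which holds because $V_x$ is bounded on balls.

**Property 3.1.** Given $R$, let $\epsilon$ be small enough. If $|x(t_1)|\leqslant R$ and $\epsilon|\dot x(t_1)|\leqslant R$, then the extremal exists for $|t-t_1|\leqslant\epsilon$ and satisfies $|x(t)|\leqslant2R+1$ there.

**Lemma 3.1.** The set $\Lambda$ is closed, and every point of $\mathbb R^n$ is the initial point of an extremal on $[0,T]$.

**Proof.** Let the end data of extremals $x_j$ converge. By Property 3.1, the $x_j$ are uniformly bounded on $[0,\epsilon]$ and $[T-\epsilon,T]$ for a fixed $\epsilon$. On the remaining interval they are optimal with bounded endpoints, so their costs are bounded above. By (2) with $\tau=T$, they are uniformly bounded there too. Hence they converge in $C^1$ to an extremal on $[0,T]$, and $\Lambda$ is closed.

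Given $x_0$, let $\gamma$ be optimal from $x_0$ to $x_0$ with duration $T-\delta$. Comparison with the constant trajectory and (2) give $K=O(\delta^{-2})$ and $I[\gamma]=O(\delta^{-1})$. The energy $\frac12|\dot\gamma|^2+V(\gamma)$ is constant and equals $(2K-I[\gamma])/(T-\delta)$. Thus $|\dot\gamma(T-\delta)|=O(1/\delta)$. For small $\delta$, Property 3.1 extends $\gamma$ to $[0,T]$. □

The next lemma adapts the classical argument for the completeness of the rulings of a developable hypersurface (Ref. 9).

**Lemma 3.2.** The set $\Lambda$ contains a whole line $\{(w,\mu+\lambda N):\lambda\in\mathbb R\}$ with $N\neq0$.

**Proof.** Let $r<2n$ be the largest rank of $d\rho$; it is attained on an open set. Call a *model* any manifold

$$\{(w,\sigma(w)+N):w\in C,\ N\perp T_wC\},$$

where $C\subset\mathbb R^{2n}$ is a submanifold of dimension $r$ and $\sigma$ is smooth.

Near a point of rank $r$, $\Lambda$ coincides with a model. Indeed, by the constant rank theorem, $\rho$ maps a neighborhood onto such a $C$, with connected fibers and a smooth section. By (4), the fiber over $w$ is everywhere tangent to the fixed space $(T_wC)^\perp$. The neighborhood is thus contained in a model, and both have dimension $2n$.

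Fix a point $(w,\mu)$ of rank $r$, its model $\Lambda'$, and a nonzero $N\perp T_wC$. Put $z_\lambda=(w,\mu+\lambda N)$, and let $S$ be the set of $\lambda$ such that $\Lambda$ and $\Lambda'$ coincide near $z_\lambda$. This set is open and contains $0$.

Let $\lambda$ lie in the closure of $S$. Then $z_\lambda\in\Lambda$ by Lemma 3.1. By continuity, $\Lambda$ and $\Lambda'$ have the same tangent space there. So $z_\lambda$ has rank $r$, and near it $\Lambda$ coincides with a model $\Lambda''$. For $\lambda'\in S$ close to $\lambda$, the two models coincide near $z_{\lambda'}$. Since their fibers are affine spaces, they coincide over a whole neighborhood of $w$. Hence $\lambda\in S$, and $S=\mathbb R$. □

**Lemma 3.3.** If $\Lambda$ contains the line $\{(w,\mu+\lambda N):\lambda\in\mathbb R\}$, then $N\cdot w'=N\cdot w$ for every $(w',\mu')\in\Lambda$.

**Proof.** The extremals $x_\lambda$ on the line are optimal with the same endpoints, so they have the same cost. Write $w'-w=D=(D_0,D_1)$. Fix $R>0$ and, for large $|\lambda|$, put $\epsilon=R/|\lambda|$ and

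$$\eta(t)=(1-t/\epsilon)_+D_0+(1-(T-t)/\epsilon)_+D_1 .$$

Integration by parts gives

$$I[x_\lambda+\eta]-I[x_\lambda]=(\mu+\lambda N)\cdot D+\frac{|D|^2}{2\epsilon}-\int_0^T\left[V(x_\lambda+\eta)-V(x_\lambda)-V_x(x_\lambda)\cdot\eta\right]dt .$$

By Property 3.1, $x_\lambda$ is bounded on the support of $\eta$, independently of $\lambda$. Therefore,

$$I[x_\lambda+\eta]=\lambda N\cdot D+|\lambda|\,|D|^2/(2R)+O(1).$$

If $N\cdot D\neq0$, choose $R>|D|^2/|N\cdot D|$. The cost then tends to $-\infty$ for one sign of $\lambda$. This is impossible, because $x_\lambda+\eta$ has the endpoints $w'$ of an optimal extremal. □

**Lemma 3.4.** There is a subspace $E\neq0$ such that $V(\xi+y)=U(\xi)+W(y)$ for $\xi\in E$, $y\in E^\perp$. Moreover, there is an affine involution $\iota$ of $E$ such that every solution of $\ddot\xi=-U_\xi$ exists for all time and satisfies $\xi(t+T)=\iota(\xi(t))$.

**Proof.** Let $\mathcal N$ be the space of pairs $(\nu,\nu')$ for which $\nu\cdot x(0)+\nu'\cdot x(T)$ has the same value on all extremals. By Lemmas 3.2 and 3.3, $\mathcal N\neq0$. Reversal of time shows that $\mathcal N$ is invariant under exchange of $\nu$ and $\nu'$. Thus the first and the second components fill the same subspace $E\neq0$.

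Fix $(\nu,\nu')\in\mathcal N$. An extremal on $[0,T]$ extends slightly, and its time translates are extremals. So $\nu\cdot x(t)+\nu'\cdot x(t+T)$ is constant for small $t$. Differentiating twice, we find that

$$g(w)=\nu\cdot V_x(x(0))+\nu'\cdot V_x(x(T))$$

vanishes on $\Lambda$. By (4), the vector field $(0,\nabla g(w))$ is tangent to $\Lambda$. Its integral curves are the lines $(w,\mu+\lambda\nabla g(w))$, and those which meet $\Lambda$ remain in it, because $\Lambda$ is closed. Lemma 3.3 now gives

$$\nabla g(w)=\big(V_{xx}(x(0))\nu,\ V_{xx}(x(T))\nu'\big)\in\mathcal N .$$

By Lemma 3.1, $x(0)$ is arbitrary. Hence $V_{xx}(x)E\subset E$ for all $x$, and $V$ splits as stated.

Letting $\nu'$ run through a basis of $E$, we obtain $\xi(T)=\iota(\xi(0))$ on all extremals, for a fixed affine map $\iota$. By reversal of time, $\iota$ is an involution.

Any solution of $\ddot\xi=-U_\xi$ on $[0,T]$ can be paired with the $y$-component of one fixed extremal. It therefore satisfies the relation above, as do its small time translates. Thus $\dot\xi(T)=\iota_*\dot\xi(0)$, where $\iota_*$ is the linear part of $\iota$. If the initial data of such solutions converge, so do the corresponding points of $\Lambda$. By Lemma 3.1, the set of these initial data is closed. It is also open and nonempty, so it equals $E\times E$. □

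The last lemma uses the averaging of the second variation over phase space, a device of Hopf, Berger, and Green (see Refs. 3–4). The integration by parts against a function of the energy is as in Ref. 7.

**Lemma 3.5.** After a translation, $U(\xi)=\frac12\omega^2|\xi|^2+\text{const}$, where $\omega=\pi/T$.

**Proof.** The cost is additive under the splitting, so every extremal of $U$ is optimal on intervals of length $T$. Each is $2T$-periodic by Lemma 3.4.

An affine involution has a fixed point; take it as the origin. The solution starting there at rest is even and $T$-periodic, so the Jacobi field $\dot\xi$ vanishes at $0$ and $T/2$. By Jacobi's condition, $\dot\xi\equiv0$, and the origin is an equilibrium. All Jacobi fields along it are $2T$-periodic, so the eigenvalues of $U_{\xi\xi}(0)$ have the form $j^2\omega^2$ with integers $j\geqslant1$. Jacobi's condition forces $j=1$. Hence $\iota_*=-1$, and every solution satisfies

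$$\xi(t+T)=-\xi(t).\tag{5}$$

By (5), $\mu\cdot dw=0$ on the extremals of $U$, so all have the same cost $c$ on $[0,T]$. With $p=\dot\xi$ and $H=\frac12|p|^2+U(\xi)$, we get

$$c+TH=\int_0^T|\dot\xi|^2dt\geqslant4|\xi(0)|^2/T .$$

Taking $p(0)=0$ shows that $U\to+\infty$ at infinity. The sublevel sets of $H$ are therefore compact.

Fix $h$, and choose a smooth function $f$ with $f'<0$ on $(-\infty,h)$ and $f=0$ on $[h,\infty)$. Let $k=\dim E$. Integrating by parts in $\xi$ and in $p$ gives

$$\int(\Delta U-k\omega^2)f(H)\,d\xi\,dp=\int\left(|U_\xi|^2-\omega^2|p|^2\right)\left(-f'(H)\right)d\xi\,dp.\tag{6}$$

Both $f(H)\,d\xi\,dp$ and $-f'(H)\,d\xi\,dp$ are finite nonnegative measures invariant under the flow.

Apply $Q\geqslant0$ to the variations $e_i\sin\omega t$, where the $e_i$ form an orthonormal basis of $E$, and sum:

$$\int_0^T\left[k\omega^2\cos^2\omega t-\Delta U(\xi(t))\sin^2\omega t\right]dt\geqslant0 .$$

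Integrating this against the first measure shows that the left side of (6) is nonpositive. By invariance of the second measure, the factor $|U_\xi|^2-\omega^2|p|^2$ on the right side can be replaced by its time average,

$$\frac1{2T}\int_0^{2T}\left(|\ddot\xi|^2-\omega^2|\dot\xi|^2\right)dt .$$

This is nonnegative by Wirtinger's inequality. It must therefore vanish on every solution with $H<h$, and $h$ is arbitrary. Hence $\dot\xi$ is always a combination of $\cos\omega t$ and $\sin\omega t$. By (5), so is $\xi$, and $U_\xi=\omega^2\xi$. □

**Proof of Theorem 3.1.** Put $T=T^*$. By Theorem 2.1, extremals on $[0,T]$ exist, are all optimal, and have $0$ as a Darboux point. Up to a time shift, there are no other Darboux points.

If $0$ and $T$ are always conjugate, Lemmas 3.4 and 3.5 give (3). Whenever (3) holds, adding $e\sin\omega t$ to $\xi$, for a constant vector $e$, produces further optimal extremals with the same endpoints. Every Darboux point is then conjugate and nonproper, which excludes (ii).

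Otherwise, the extremals on which $0$ and $T$ are not conjugate form a nonempty open set. Let $x$ be one of them, and let $\bar x$ be optimal with the same endpoints. For $s<T$ near $T$, the implicit function theorem gives extremals $x_s$ on $[0,T]$ with $x_s(0)=x(0)$ and $x_s(s)=\bar x(s)$, and $x_s\to x$ as $s\to T$. Following $x_s$ until time $s$ and $\bar x$ afterward gives an optimal trajectory, hence an extremal. So $x_s=\bar x$, and in the limit $x=\bar x$. Thus (ii) holds. □

**Comment 3.1.** The factor $W$ need not be quadratic. As in Example 1.1, alternative (i) occurs for every $W$ whose Hessian is bounded and satisfies $W_{yy}\leqslant\omega^2$. The next example shows that, for $n\geqslant3$, conjugacy of all Darboux points does not by itself imply (3).

**Example 3.1.** Let $n\geqslant3$ and $V=\sqrt{1+|x|^2}$. An extremal satisfies $\ddot x+ax=0$ with $a(t)=1/V(x(t))$, and it lies in a plane through the origin. The Jacobi fields normal to this plane satisfy the same scalar equation. Since $V$ is a concave function of $|x|^2$, every $\eta$ vanishing at the ends satisfies

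$$I[x+\eta]-I[x]\geqslant\tfrac12\int\left(|\dot\eta|^2-a|\eta|^2\right)dt .$$

The right side is nonnegative in the absence of conjugate points. Thus the Darboux points are exactly the first conjugate points; the extremal $x\equiv0$ has one at $t_f-\pi$. Since $V$ grows linearly, (3) fails for every $\omega>0$. Also $T^*=\infty$, so all these points are of Type 1.

## 4. Global Sufficiency of the Jacobi Condition

We now allow $V$ to depend on time, under the following assumption.

**Assumption 4.1.** There is a constant $\kappa>0$ with $V_{xx}\geqslant-\kappa$, and every extremal exists for all time.

This holds if $V_{xx}$ is bounded. When $V=V(x)$, the second condition follows from the first by conservation of energy. Below, $C$ denotes constants independent of the extremal.

**Lemma 4.1.** Let Assumption 4.1 hold, and suppose that no extremal has a conjugate pair in the bounded interval $(\alpha,\beta)$. Then, on each compact subinterval, all extremals and Jacobi fields satisfy

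$$\int\|A\|\,dt\leqslant C,\qquad |J(t)|+|\dot J(t)|\leqslant C\left(|J(s)|+|\dot J(s)|\right).\tag{7}$$

Moreover, every extremal is optimal on $[\alpha,\beta]$.

**Proof.** Let $\chi$ be a cutoff supported in $(\alpha,\beta)$ and equal to $1$ on the subinterval. Since $Q\geqslant0$, we have $\int\chi^2\operatorname{tr}A\,dt\leqslant n\int\dot\chi^2dt$. Also $\|A\|\leqslant\operatorname{tr}A+(n+1)\kappa$. This gives the first bound, and Gronwall's inequality gives the second.

Fix $\alpha<a<b<\beta$ and a small $\delta>0$, and let $J$ be a Jacobi field with $J(a)=0$. Let $\eta$ equal $J$ on $[a,b]$, decrease linearly to zero on $[b,b+\delta]$, and vanish elsewhere. Put $\zeta=(1-|t-a|/\delta)_+\dot J(a)$. Then

$$Q(\eta,\zeta)=-|\dot J(a)|^2,\qquad Q(\zeta,\zeta)\leqslant C|\dot J(a)|^2,\qquad Q(\eta,\eta)\leqslant\dot J(b)\cdot J(b)+C|J(b)|^2 .$$

The Cauchy–Schwarz inequality for $Q$, together with (7), yields

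$$|\dot J(a)|^2\leqslant C|\dot J(a)||J(b)|+C|J(b)|^2,$$

and so $|\dot J(a)|\leqslant C|J(b)|$.

For fixed $x(a)$, the derivative of the map $\dot x(a)\mapsto x(b)$ thus has a uniformly bounded inverse. By Hadamard's global inverse function theorem, such a map is a diffeomorphism of $\mathbb R^n$. The extremals from $(a,x(a))$ therefore form a central field covering $(a,\beta)\times\mathbb R^n$. By the Weierstrass sufficiency theorem, they are optimal on compact subintervals of $(a,\beta)$. Since $a$ and $x(a)$ are arbitrary, the lemma follows. □

This gives a form of the splitting theorem which involves conjugate points alone.

**Corollary 4.1.** Let $V=V(x)$ have Hessian bounded below, and let $0<T<\infty$. The first conjugate point is $t_f-T$ on every extremal if and only if $V$ has the form (3), with $\omega=\pi/T$, and $W$ has no conjugate pair at distance less than $T$.

**Proof.** If the first conjugate point is always $t_f-T$, Lemma 4.1 gives Assumption 3.1, and Lemmas 3.4 and 3.5 give (3). The remaining assertions hold because the Jacobi equation splits. □

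For one state variable, time dependence can be allowed, and the type of the Darboux points need not be assumed.

**Theorem 4.1.** Let $n=1$, and let $V(t,x)$ satisfy Assumption 4.1. The following are equivalent.

(i) For every extremal and every terminal time, the first conjugate point, if it exists, is a Darboux point.

(ii) Whenever $a<b$ are consecutive conjugate times on some extremal, $V(t,\cdot)$ is a polynomial of degree at most two for each $t\in[a,b]$.

If they hold, every Darboux point is conjugate, nonproper, and of Type 2.

**Proof.** Assume (ii). If some extremal has a conjugate pair in a compact interval, it has a consecutive pair there. Between these two times, all extremals share one Jacobi equation, so all have that pair. By Lemma 4.1, an extremal is therefore optimal on each compact interval in which it has no conjugate pair. Hence the Darboux points are exactly the first conjugate points.

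Let $t_D$ be such a point. Decreasing $t_f$ slightly moves the first conjugate point to the left, so the problem is linear–quadratic on $[t_D-\epsilon,t_f]$ for small $\epsilon>0$. The form $Q$ has a null direction on $[t_D,t_f]$ and a negative direction on the longer interval. Thus $t_D$ is nonproper and of Type 2.

Now assume (i), and let $a<b$ be consecutive conjugate times on one extremal.

*Step 1: the conjugate times are common to all extremals.* Let $c(s,y,q)$ be the first conjugate point before $s$ on the extremal with $x(s)=y$, $\dot x(s)=q$. Zeros of nonzero scalar Jacobi fields are simple, so $c$ is smooth on an open set. For fixed $s$, its level sets are closed in the $(y,q)$-plane, because a limit of conjugate pairs is a conjugate pair.

We use the classical envelope theorem (Ref. 10). Fix $s$ and $y$, and write the extremals as $X(t,q)$. Suppose that $c_q\neq0$ at $q_0$. Then $e(c(q))=X(c(q),q)$ defines a curve $e$, which is tangent to these extremals because $X_q(c(q),q)=0$. The cost of $X(\cdot,q)$ on $[c(q),s]$ has $q$-derivative

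$$-\left[\tfrac12\dot e^2-V(t,e)\right]_{t=c(q)}\,c_q .$$

Take $q$ near $q_0$ with $c(q)>c(q_0)$. Following $e$ from $c(q_0)$ to $c(q)$, and $X(\cdot,q)$ afterward, then costs the same as $X(\cdot,q_0)$. By (i), this trajectory is optimal, hence an extremal. It has the initial data of $X(\cdot,q_0)$, so $q=q_0$, a contradiction.

Thus $c_q=0$. For fixed $s$ and $y$, each level set in $q$ is open and closed, so $c$ is defined for all $q$ if it is defined for one. By Sturm's separation theorem, $c$ increases with $s$ along each extremal. Hence $c_s+qc_y\geqslant0$ for all $q$, and so $c_y=0$. The same argument on level sets now shows that, for $s$ near $b$, all extremals have one first conjugate point $c(s)$. It is strictly increasing in $s$, and $c(b)=a$.

*Step 2: the end slopes have a common ratio.* Since $X_q$ vanishes at $c(s)$, we can write $x(c(s))=\phi(s,y)$. Differentiating along an extremal at $s=b$ gives

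$$c'(b)\,\dot x(a)=\phi_s+\phi_yq .$$

The map $(y,q)\mapsto(x(a),\dot x(a))$ has determinant one, so $\phi_y\,\partial\dot x(a)/\partial q=1$. Consequently $\phi_y^2=c'(b)$, and $\phi_y(b,\cdot)$ is a nonzero constant. For the Jacobi field $J$ vanishing at $a$ and $b$, the ratio $\dot J(b)/\dot J(a)=\phi_y$ is therefore the same on all extremals.

*Step 3: uniform bounds.* Label the extremals by $(z,p)=(x(a),\dot x(a))$. Put $J=x_p$ and $Y=x_z$, so that $Y\dot J-J\dot Y=1$ and $J>0$ on $(a,b)$. Let $J_0$ be the field $J$ for $z=p=0$, and define

$$\ell=\log(J/J_0),\qquad d(t)=\min(t-a,\,b-t).$$

The function $\ell$ extends smoothly to $[a,b]\times\mathbb R^2$. By Step 2, it vanishes at both $t=a$ and $t=b$.

The intervals $(c(s),s)$, with $s$ near $b$, cover $[a,b]$ and contain no conjugate pairs. So (7) holds on $[a,b]$, and it gives $|Y|\leqslant C$, $J\leqslant Cd$, and $|\dot J(t)-1|\leqslant C(t-a)$. In particular, $J(a+\delta)\geqslant\delta/2$ for a fixed small $\delta$. Since $\ddot J\leqslant\kappa J$, the maximum principle on $[a,a+\delta]$ and $[a+\delta,b]$ yields $J\geqslant d/C$.

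The Wronskian $\dot JJ_0-J\dot J_0$ vanishes at both ends. Its derivative is $(A_0-A)JJ_0$, where $A_0$ belongs to the extremal $z=p=0$. By (7), the Wronskian is thus at most $Cd^2$ in absolute value. Dividing by $JJ_0$ gives $|\dot\ell|\leqslant C$, and hence $|\ell|\leqslant Cd$. In summary,

$$J+|Y|+|\dot\ell|+|\ell/J|\leqslant C.\tag{8}$$

*Step 4: a divergence identity.* Put $m=-Y/J$, so that $\dot m=1/J^2$. The equality $J_z=Y_p$ reads $\ell_z=-m_p-m\ell_p$. Since $\dot m_p=-2\ell_p/J^2$, differentiation in $t$ gives

$$\dot\ell_z=\ell_p/J^2-m\dot\ell_p.\tag{9}$$

Define the following functions of $(z,p)$:

$$F=\int_a^b\dot\ell\,\ell_p\,dt,\qquad G=\int_a^b\dot\ell\,\ell_z\,dt,\qquad \Theta=\int_a^b(\ell_p/J)^2dt .$$

The form $F\,dp+G\,dz$ is modeled on the primitive of the symplectic form on Virasoro coadjoint orbits (Ref. 11). No result from that theory is needed.

In the integrations by parts below, all boundary terms vanish, because $\ell$, $\ell_p$, $\ell_z$ are $O(d)$ and $m=O(1/d)$. By (9),

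$$F_z-G_p=2\int_a^b\ell_p\dot\ell_z\,dt=2\Theta-\int_a^bm\,\frac{d}{dt}(\ell_p^2)\,dt=3\Theta.\tag{10}$$

Again by (9),

$$G=-\int_a^b\ell\,\dot\ell_z\,dt=\int_a^b\left(Y\dot\ell-\frac{2\ell}{J}\right)\frac{\ell_p}{J}\,dt .$$

Also $F=\int_a^b(J\dot\ell)(\ell_p/J)\,dt$. Hence (8) implies $F^2+G^2\leqslant C\Theta$.

Multiply (10) by $\chi^2$, where $\chi(z,p)$ has compact support, and integrate by parts over the plane. The Cauchy–Schwarz inequality gives

$$\int\chi^2\Theta\,dz\,dp\leqslant C\int|\nabla\chi|^2dz\,dp .$$

Let $\chi$ equal $1$ within radius $R$, equal $0$ beyond radius $R^2$, and be affine in the logarithm of the radius in between. The right side is then $2\pi C/\log R$. Letting $R\to\infty$, we obtain $\Theta\equiv0$.

Thus $J$ is independent of $p$. Fix $z$ and $t\in(a,b)$. As $p$ varies, $x(t)=x(t)|_{p=0}+pJ(t)$ takes every real value, while $V_{xx}(t,x(t))=-\ddot J/J$ does not change. This proves (ii) on $(a,b)$, and on $[a,b]$ by continuity. □

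**Comment 4.1.** Within the class of Theorem 4.1, suppose that $V_{xxx}(t_1,x_1)\neq0$ at a single point, and that $t_1$ lies between two conjugate times of some extremal. Then there is an extremal arc which has no conjugate pair and yet is not globally optimal. The point $x_1$ need not be near the first extremal.

## 5. Conclusions

For time-independent problems of the form (1), the type of a Darboux point is decided by its distance from the terminal time. If such points exist and are all of Type 2, they are all conjugate or nonproper exactly when the potential splits off a harmonic oscillator of frequency $\pi/T^*$. For scalar time-varying problems satisfying Assumption 4.1, the Jacobi condition decides global optimality exactly when the problem is linear–quadratic between consecutive conjugate times.

Three questions are not settled here: whether Assumption 4.1 can be removed, whether the splitting theorem has a time-varying form for $n\geqslant2$, and whether the behavior of Example 3.1 can occur for $n=2$.
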